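# The Limits of Exactness for Contextual Binary Feature Grammars

Claude

*Autonomous unpublished manuscript*

**Abstract.** A contextual binary feature grammar uses contexts as features. It is exact if every nonempty string receives just those features in which it can occur. We show how far exactness follows from the conditions under which Clark, Eyraud and Habrard learn these grammars. From a kernel and a fiducial feature set, an exact grammar can be built in polynomial time with membership queries, and their whole class can be identified in the limit by exact grammars. Our main result is that this fails without a kernel, by the smallest possible margin. We construct a context free language with the finite context property that has no exact grammar, although it has a grammar that never assigns a false feature and is exact on all features but one. It also has a context free grammar in which one nonterminal is defined by two contexts and every other by a single context. For such context free grammars it is undecidable whether an equivalent exact grammar exists, and when one does, the length of its features has no computable bound.

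## 1 Introduction

The nonterminals of an ordinary grammar are hidden from a learner. Clark, Eyraud and Habrard [1] replace them with contexts, which a membership oracle can test. Their contextual binary feature grammars (CBFGs) are meant to be *exact*: the features computed for a string should be the ones that the oracle would report. Their learning theorem, however, only concerns the language generated. It covers the context free languages with the finite kernel property (FKP) and the finite context property (FCP), and its hypotheses need not be exact.

The same authors later gave a context free language with no exact CBFG [2], which lacks the FCP. Yoshinaka [3] placed both their target class and the exact CBFGs inside a learnable family of conjunctive grammars, whose nonterminals are characterised by finitely many contexts. Two questions remain. Does every language in the original class have an exact grammar? And once the nonterminals of a grammar are defined by contexts, can we make it exact by adding features? The difficulty in both is that a context introduced to recognise one nonterminal accepts other strings too. An exact grammar must generate these as well, which may call for further contexts.

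We answer the first question positively and the second negatively. Section 3 describes the representation. Section 4 shows that a kernel makes the demand for new contexts stop after polynomially many, and gives a learner that converges to exact grammars. Section 5 contains the main result, a language with the FCP for which the demand never stops. It follows that exact CBFGs define strictly fewer languages than Yoshinaka's family.

## 2 Basic Definitions

Alphabets are finite, $\lambda$ is the empty string, and $\tilde w$ is the reversal of $w$. The target language $L$ is a subset of $\Sigma^+$. A *context* is a pair $(l,r)$ of strings, and it *accepts* $w$ if $lwr\in L$. For a set of strings $D$, we write $Sub(D)$ for the set of its nonempty substrings, and $Con(D)$ for the set of contexts $(l,r)$ such that $lwr\in D$ for some $w\neq\lambda$.

For a set $F$ of contexts, $F_L(w)$ is the set of its members that accept $w$. The set of nonempty strings accepted by all members of $F$ is $Q(F)$, and we say that $F$ *defines* $Q(F)$. We write $u\le v$ if every context that accepts $u$ accepts $v$. This preorder is compatible with concatenation.

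**Definition 1** ([1]). *A set $F$ of contexts is* fiducial *on a set of strings $K$ if $F_L(u)\subseteq F_L(v)$ implies $u\le v$, for all $u\in K$ and $v\in\Sigma^+$. The language has the* FCP *if every finite $K$ has a finite fiducial set.*

Supersets of fiducial sets are fiducial.

## 3 Exact and Valid Grammars

**Definition 2** ([1]). *A CBFG $G$ has a finite set $F$ of contexts, its* features, *with $(\lambda,\lambda)\in F$. Its productions have the forms $x\to\sigma$ and $x\to y\,z$, where $x,y,z\subseteq F$ and $\sigma\in\Sigma$. The first assigns the features in $x$ to the letter $\sigma$. The second assigns them to $uv$ whenever the nonempty strings $u$ and $v$ are assigned all of $y$ and all of $z$ respectively. We write $f_G(w)$ for the set of features assigned to $w$, and $L(G)$ for the set of strings assigned $(\lambda,\lambda)$.*

**Definition 3.** *A feature is* exact *if it is assigned to just the nonempty strings that it accepts. A CBFG is exact for $L$ if all its features are exact. A production $x\to y\,z$ is* valid *if $Q(y)Q(z)\subseteq Q(x)$, and $x\to\sigma$ is valid if $\sigma\in Q(x)$.*

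The definition of exactness in [1] formally includes the empty string, which is never assigned a feature. Read that way, it would exclude even $a^+\cup b^+$, so we restrict it to nonempty strings. Our negative results hold under either reading.

If all productions are valid, induction on length gives $f_G(w)\subseteq F_L(w)$. We will obtain such grammars from equations between languages. Call a finite family of subsets of $\Sigma^+$ *closed* if each member is a finite union of single letters and of products of two members.

**Lemma 1.** *Let $L$ belong to a closed family, each member $N$ of which is defined by a finite set $x_N$ of contexts, with $x_L=\{(\lambda,\lambda)\}$. Then $L$ has a grammar in Chomsky normal form (CNF) whose nonterminals generate the members of the family. It also has a CBFG with feature set $\bigcup_N x_N$ and valid productions, in which $f$ is exact whenever $\{f\}$ is one of the sets $x_N$.*

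*Proof.* For each term $\sigma$ or $N_1N_2$ in the union for $N$, take the rule $N\to\sigma$ or $N\to N_1N_2$. By induction on length, every nonterminal generates the member that it names. The corresponding productions $x_N\to\sigma$ and $x_N\to x_{N_1}x_{N_2}$ are valid, and they assign all of $x_N$ to every string of $N$. □

So a CNF grammar whose nonterminals are each defined by one context gives an exact CBFG.

The learner of [1] builds its hypothesis $G_0(K,L,F)$ from a finite set $K\subseteq\Sigma^+$ and a feature set $F$. The productions are $F_L(\sigma)\to\sigma$ for letters $\sigma\in K$, and $F_L(uv)\to F_L(u)\,F_L(v)$ for $u,v,uv\in K$.

**Definition 4** ([1]). *A finite set $K$ is a* kernel *for $L$ if $L\subseteq L(G_0(K,L,F))$ for every feature set $F$.*

Finite supersets of kernels are kernels, since enlarging $K$ only adds productions. The only fact we need about the FKP is that every context free language with this property has a kernel [1, Lemma 10].

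## 4 Exactness from a Kernel

We first show that a kernel gives every sentence a tree whose constituents can be replaced by kernel strings.

**Lemma 2.** *Let $K$ be a kernel for $L$. Every $s\in L$ has a binary bracketing with the following property. If a node has children $v_1,v_2$ and occurs as $s=pv_1v_2q$, then there are $u_1,u_2\in K$ with $u_1\le v_1$, $u_2\le v_2$ and $pu_1u_2q\in L$. In particular, any one node $v$ other than the root can be replaced by some $u\in K$ with $u\le v$, without leaving $L$.*

*Proof.* Let $F$ consist of $Con(\{s\})$ and, for each $u\in K$ and $v\in Sub(\{s\})$ with $u\not\le v$, one context that accepts $u$ but not $v$. Put $G=G_0(K,L,F)$.

We have $f_G(v)\subseteq F_L(v)$ for all $v\in Sub(\{s\})$, by induction on length. This is clear for letters. If the production built from $u_1,u_2$ applies to a split $v=v_1v_2$, then $F_L(u_i)\subseteq f_G(v_i)\subseteq F_L(v_i)$. Hence $u_i\le v_i$ by the choice of $F$, and so $u_1u_2\le v$.

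We build the tree downwards, ensuring that each node $v$, occurring as $s=pvq$, has $(p,q)\in f_G(v)$. This holds at the root because $K$ is a kernel. If $|v|\ge2$, choose a split $v_1v_2$ and a production, built from $u_1,u_2$, that assign $(p,q)$ to $v$. Then $pu_1u_2q\in L$, and $u_i\le v_i$ as above. Thus $pu_1v_2q\in L$, which gives $(p,v_2q)\in F_L(u_1)\subseteq f_G(v_1)$. The second child is symmetric. □

### 4.1 The Construction

Fix a finite set $K$ of strings and a finite set $F$ of contexts. A *piece* is a letter, or a nonempty substring of a member of $K$ or of either side of a context in $F$. Let $\|w\|$ be the least number of pieces whose concatenation is $w$. Nonempty substrings of pieces are pieces, so

$$\|u\|+\|v\|-1\;\le\;\|uv\|\;\le\;\|u\|+\|v\|. \tag{1}$$

Our feature set will be
$$F'=\{(l,r) : \|l\|\le5,\ \|r\|\le5\}.$$
For $u\in K$ put $u[l,r]=\{(pl,rq) : (p,q)\in F_L(u)\}$. A nonempty string $w$ belongs to $Q(u[l,r])$ if and only if $F_L(u)\subseteq F_L(lwr)$.

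A *reduction* turns one context of $F'$ into another by replacing a nonempty substring $t$ of one side by some $u\in K$ with $F_L(u)\subseteq F_L(t)$.

**Definition 5.** *The CBFG $G_1(K,L,F)$ has the feature set $F'$ and the productions $F'_L(\sigma)\to\sigma$ for $\sigma\in\Sigma$. For each $(l,r)\in F'$, all factorisations $l=l_1l_2$ and $r=r_2r_1$, and all $u,v\in K$, it has those of the following productions whose contexts all lie in $F'$:*

- (a) $\{(l,r)\}\to u[l_2,\lambda]\ \ v[\lambda,r_2]$, *provided that* $l_1uvr_1\in L$;
- (b) $\{(l,r)\}\to u[l_2,\lambda]\ \ \{(l_1u,r)\}$;
- (c) $\{(l,r)\}\to \{(l,vr_1)\}\ \ v[\lambda,r_2]$.

*In addition, each context inherits the right hand sides of types (a), (b) and (c) from every context reachable from it by reductions.*

As in [1], fiduciality prevents false features and the kernel supplies the true ones.

**Lemma 3.** *If $F$ is fiducial on $K$, all productions of $G_1(K,L,F)$ are valid.*

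*Proof.* Lexical productions are valid by definition. Let $w_1$ and $w_2$ be accepted by the two sets on the right of a production. In (a), fiduciality gives $u\le l_2w_1$ and $v\le w_2r_2$, so $l_1uvr_1\in L$ implies $lw_1w_2r\in L$. In (b) we have $u\le l_2w_1$ and $l_1uw_2r\in L$, with the same conclusion. Type (c) is symmetric. Finally, a reduction replaces $t$ by some $u\le t$, so every string accepted after the reduction was accepted before it. Inherited productions are therefore valid. □

**Lemma 4.** *If $K$ is a kernel, then for any finite $F$ the grammar $G=G_1(K,L,F)$ satisfies $F'_L(w)\subseteq f_G(w)$ for all $w\in\Sigma^+$.*

*Proof.* We use induction on $|w|$, the case of letters being immediate. Let $|w|\ge2$ and let $(l,r)\in F'$ accept $w$. It suffices to find a production for $(l,r)$ and a split of $w$ whose parts are accepted by the two sets on its right.

Among the contexts that accept $w$ and are reachable from $(l,r)$ by zero or more reductions, choose one that minimises the total number of pieces on its two sides. By inheritance we may assume that it is $(l,r)$ itself. Take the bracketing of $lwr$ given by Lemma 2.

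Every node $t$ lying wholly inside $l$ has $\|t\|\le3$. To see this, write $l=ptq$ and replace $t$ by a kernel string $u\le t$ as in Lemma 2. The context $(puq,r)$ accepts $w$, and (1) gives
$$\|puq\|\le\|p\|+\|q\|+1\le\|l\|-\|t\|+3.$$
If $\|t\|\ge4$, this is a reduction that contradicts minimality. The same bound holds inside $r$.

The lowest node covering $w$ has children $l_2w_1$ and $w_2r_2$, where $l=l_1l_2$, $r=r_2r_1$, and $w=w_1w_2$ with both parts nonempty. If $\|l_2\|\le1$ and $\|r_2\|\le1$, Lemma 2 provides a production of type (a), and its contexts lie in $F'$.

Suppose that $\|l_2\|\ge2$. Climb from the first letter of $w$ to the node $l_2w_1$. Every node on the way has the form $l'w'$, where $l'$ is a suffix of $l$ and $w'$ is a nonempty prefix of $w_1$. The value $\|l'\|$ starts at 0. It increases by at most 3 at each step, since a sibling on the left lies inside $l$. Hence some node on the way has $2\le\|l'\|\le4$.

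For this node write $l=l''l'$ and $w=w'w''$. By Lemma 2 there is $u\in K$ with $u\le l'w'$ and $l''uw''r\in L$. So $w'\in Q(u[l',\lambda])$, and $(l''u,r)$ accepts the nonempty string $w''$. The contexts in $u[l',\lambda]$ belong to $F'$ because $\|l'\|\le4$. The context $(l''u,r)$ belongs to $F'$ because
$$\|l''u\|\le\|l\|-\|l'\|+2\le5.$$
This gives a production of type (b). If $\|r_2\|\ge2$, the symmetric argument gives one of type (c). □

**Theorem 1.** *If $K$ is a kernel for $L$ and the finite set $F$ is fiducial on $K$, then $G_1(K,L,F)$ is an exact CBFG for $L$. With a membership oracle, it can be constructed in time polynomial in $|\Sigma|$ and the total length of $K$ and $F$. In particular, every context free language with the FKP and the FCP has an exact CBFG.*

*Proof.* Exactness follows from Lemmas 3 and 4. The number $n$ of pieces is polynomial, $|F'|\le(n+1)^{10}$, and every feature has polynomial length. The productions and the single reductions can therefore be listed with polynomially many queries. Inheritance is a reachability computation on $F'$. □

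### 4.2 Algorithm

The learner of [1] may stop before its set $K$ is a kernel, so we cannot simply convert its output. We instead enlarge $K$ whenever any true feature is missed. The second test below is the test for fiduciality from [2].

**Algorithm 1.** Start with $D=K=\emptyset$ and $F=\{(\lambda,\lambda)\}$. For each positive example:

1. Add the example to $D$, and let $G=G_1(K,L,F)$.
2. If $F'_L(v)\not\subseteq f_G(v)$ for some $v\in Sub(D)$, set $K=Sub(D)$ and $F=Con(D)$.
3. Otherwise, look for $u\in K$, $v\in Sub(D)$ and $g\in Con(D)$ such that $F_L(u)\subseteq F_L(v)$ and $g$ accepts $u$ but not $v$. If they exist, set $F=Con(D)$.
4. Output $G_1(K,L,F)$.

**Theorem 2.** *Let $L$ have a kernel and the FCP. Given any positive presentation of $L$ and a membership oracle, Algorithm 1 converges to an exact CBFG for $L$. Each update takes time polynomial in $|\Sigma|$ and the total length of the examples seen.*

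*Proof.* The bound on construction time in Theorem 1 holds for arbitrary $K$ and $F$, and $f_G$ is computable in polynomial time by dynamic programming. This gives the update time.

There is a kernel $K_0\subseteq Sub(L)$, since strings outside $Sub(L)$ only contribute productions that assign nothing. If the test in step 2 succeeds once $K_0\subseteq Sub(D)$, then $K$ becomes a kernel, and by Lemma 4 that test never succeeds again. So it succeeds finitely often.

The final $K$ has a finite fiducial set $F_0$. Discarding the contexts that accept no member of $K$, we may assume $F_0\subseteq Con(L)$. Once $K$ is final and $F_0\subseteq Con(D)$, the test in step 3 succeeds at most once more.

Consider the final $K$ and $F$, for which neither test succeeds again. Every $u\in K$ has $F_L(u)\neq\emptyset$, so a violation of fiduciality would involve only members of $Sub(L)$ and $Con(L)$. Step 3 would eventually find it. Hence $F$ is fiducial on $K$, and by Lemma 3 no false feature is assigned. A string that missed a true feature would belong to $Sub(L)$, and step 2 would eventually find it. □

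## 5 Languages without an Exact Grammar

We now keep the FCP and give up the kernel.

### 5.1 Naming Strings

The FCP can be secured by giving every string a context of its own. Extend an alphabet $\Sigma_1$ to $\Sigma$ with four new letters $0,1,\diamond,\triangleright$. Let $\kappa:\Sigma^*\to\{0,1\}^*$ be a homomorphism that gives the letters of $\Sigma$ distinct codewords of equal length, and put
$$P=\{w\diamond\kappa(\tilde w) : w\in\Sigma^*\}.$$
This language is context free, since
$$P=\{\diamond\}\cup\bigcup_{\sigma\in\Sigma}(\sigma P)\,\kappa(\sigma). \tag{2}$$

**Lemma 5.** *Let $L=L_1\cup P\triangleright$, where $L_1\subseteq\Sigma_1^+$.*

1. *Every $w\in\Sigma^*$ is the only string accepted by $(\lambda,\diamond\kappa(\tilde w)\triangleright)$. Hence $L$ has the FCP.*
2. *The context $(\lambda,\triangleright)$ defines $P$, and $(\lambda,\kappa(\sigma)\triangleright)$ defines $\sigma P$.*
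3. *For each context $(l,r)$, at most one $w\in\Sigma_1^+$ has $lwr\in P\triangleright$.*

*Proof.* A sentence ending in $\triangleright$ is determined by the part after its last $\diamond$. This proves the first claim. It also proves the third, where the last $\diamond$ must lie in $r$. For the second, the last codeword of such a sentence encodes its first letter. □

A first example shows the kind of argument we need. As in [1, 2], a long string imitates another on any given finite set of contexts.

**Proposition 1.** *The context free language $L=a^+\cup\{a^ic^na^j : i+j<n\}\cup P\triangleright$ has the FCP, but is generated by no CBFG whose productions are all valid.*

*Proof.* The FCP follows from Lemma 5. Suppose there is such a grammar, and let $S$ be the set of features assigned to infinitely many powers of $a$. It contains $(\lambda,\lambda)$. All its members have the form $(a^i,a^j)$, since other contexts accept only finitely many powers of $a$. Choose one with $m=i+j$ maximal, and a production that assigns it to $a^n$ for a large $n$.

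If $n$ is large enough, the longer part of the split is assigned only features in $S$. All of these accept $c^{m+1}$. By validity we can substitute $c^{m+1}$ for that part, obtaining $a^{i'}c^{m+1}a^{j'}\in L$ with $i'+j'\ge m+1$. This is false. □

Here there is no valid grammar to start from. The harder task is to allow one while still excluding exactness.

### 5.2 The Core Language

Let $A=\{a,b\}$. Call a word of $A^*$ *even* or *odd* according to the length of its final, possibly empty, block of $b$'s. The even words form the monoid
$$M=\{a,ba,bb\}^*,$$
and $A^*=M\cup Mb$. The valid grammar will generate $A^+$ by appending generators of $M$, followed by at most one $b$. The next lemma will prevent an exact grammar from doing the same for all of its features.

**Lemma 6.** *For every finite nonempty $R\subseteq A^*$ there is $r\in R$ with the following property. There are arbitrarily long $y\in A^+$ such that $zr\notin RM$ for every nonempty suffix $z$ of $y$.*

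*Proof.* If $t\in M$ and $r't$ is odd, then $t\in(bb)^*$ and $r'$ is odd. There are three cases.

If $R$ contains an odd word, choose an odd $r\in R$ with as many $a$'s as possible, and let $y=a^n$. Then $zr$ is odd and has more $a$'s than any odd word of $RM$.

If all words of $R$ are even and some $r\in R$ lies in $b^*$, let $y=a^nb$. Then $zr$ is odd, whereas all words of $RM$ are even.

Otherwise every word of $R$ contains an $a$. Choose $r$ with the longest initial block of $b$'s, and let $y=b^n$. Then $zr$ has no prefix in $R$. □

Let $\Omega=\{a,b,c,e\}$, and let $H_i$ be the set of words over $\Omega$ with at least $i$ occurrences of $e$. Define the context free languages

$$
\begin{aligned}
T&=\{x\,\tilde r\,c\,x'\,r\,t : x,x'\in(A^*c)^*,\ r\in A^*,\ t\in M\},\\
W&=A^+\cup H_2\cup\{u\,c^i e\,s : u\in A^*,\ i>|u|,\ s\in\{a,b,c\}^*\},\\
L_0&=W\cup\{u\,c^{|u|}e\,s : u\in A^*,\ s\in T\}.
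\end{aligned}
$$

They are designed to contain strings with prescribed contexts. For $i\ge0$ and a finite, possibly empty, set $R=\{r_1,\dots,r_k\}\subseteq A^*$, define the *decoy*
$$d(i,R)=c^i\,e\,\tilde r_1c\cdots\tilde r_kc.$$
Directly from the definitions, for all $u,v\in A^*$,

$$u\,d(i,R)\,v\in L_0\iff |u|<i,\ \text{ or }\ |u|=i\text{ and }v\in RM. \tag{3}$$

The nonterminal that needs two contexts will generate $X$, where
$$E=(M\setminus\{\lambda\})\cup H_1,\qquad X=\{w\in E : aw\in L_0\}.$$
We have $EM\subseteq E$ and $L_0M\subseteq L_0$, so $XM\subseteq X$. Also $X\setminus H_1=M\setminus\{\lambda\}$. Hence, for both $Z=E$ and $Z=X$,

$$Z=\{a,ba,bb\}\cup Z\{a\}\cup Z\{ba\}\cup Z\{bb\}\cup(Z\cap H_1). \tag{4}$$

Deleting an initial $a$ from a word $uc^ies$ with $i\ge|u|$ makes this inequality strict. Thus $X\subseteq W$. Since $WA\subseteq W$ and $A^*=M\cup Mb$, we obtain

$$W=X\cup X\{b\}\cup\{b\}\cup(W\cap H_1). \tag{5}$$

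### 5.3 A Grammar with One Inexact Feature

We can define an auxiliary nonterminal $N$ by one context if we add the sentences $N\#_N$, with a new marker $\#_N$. However, these sentences create other contexts too, and none of those must be able to tell long words of $A^+$ from decoys.

**Definition 6.** *A language $N\subseteq\Omega^+$ is* transparent *if $lyr\in N$ with $y\in A^+$ implies $lH_1r\subseteq N$.*

A language $N\subseteq\Omega^+$ is transparent if $H_1\subseteq N$. It is also transparent if $H_2\subseteq N\subseteq H_1$, because then $lr$ must contain an $e$.

**Lemma 7.** *Every context free language $N$ with $H_2\subseteq N\subseteq H_1$ belongs to a closed family that contains $H_1$ and the sets $\{\sigma\}$ for $\sigma\in\Omega$, and whose other members are transparent.*

*Proof.* The sets $\{\sigma\}$, $H_1$ and $H_2$ form a closed family, because $H_1=\{e\}\cup\Omega H_1\cup H_1\Omega$ and $H_2=H_1H_1$. This settles the case $N=H_2$.

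Otherwise take a CNF grammar without useless symbols for the context free language $N\setminus H_2$. All words derived from a given nonterminal have the same number $i\in\{0,1\}$ of $e$'s. Enlarge the language of that nonterminal by adding $H_{i+1}$. The enlarged languages are transparent, and that of the start symbol is $N$.

For each binary rule, the product of the two enlarged languages on the right is contained in the enlarged language on the left, since using an added word increases the number of $e$'s. Each enlarged language is therefore the union of its letters, these products and $H_{i+1}$. Adding the enlarged languages to the initial family keeps it closed. □

To obtain the example and the undecidability result together, we include a parameter. Let $\Delta$ be a new alphabet, $\S$ a new letter, and $I\subseteq\Delta^+$ a context free language. Let $\mathcal T$ consist of:

- the families given by Lemma 7 for $X\cap H_1$, $W\cap H_1$ and $L_0\cap H_1$;
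- the languages $\{ba\}$, $\{bb\}$ and $E$;
- the languages of the nonterminals of CNF grammars for $\S\Delta^+$ and $\S I$ over $\Delta\cup\{\S\}$, and the language $b\S\Delta^+$.

This family is closed, by (4) for $E$. Take a new letter $\#_N$ for each $N\in\mathcal T$, let $\Sigma_1=\Omega\cup\Delta\cup\{\S\}\cup\{\#_N : N\in\mathcal T\}$, and form $P$ as in Section 5.1. Our language is

$$L_I=L_0\ \cup\ \bigl(W\S\Delta^+\cup H_1\S I\bigr)\ \cup\ \bigcup_{N\in\mathcal T}N\#_N\ \cup\ P\triangleright. \tag{6}$$

Counting the bracketed term as one part, the last letter of a sentence identifies the part that contains it.

**Lemma 8.** *The language $L_I$ belongs to a closed family in which $X$ is defined by $\{(a,\lambda),(\lambda,\#_E)\}$, the member $E$ is defined by $(\lambda,\#_E)$, and every other member is defined by one context. The equations and contexts can be computed from a grammar for $I$. If $I\neq\Delta^+$, then $L_I$ has an exact CBFG.*

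*Proof.* Each $N\in\mathcal T$ is defined by $(\lambda,\#_N)$. Add to $\mathcal T$ the languages $P$ and $\sigma P$ for $\sigma\in\Sigma$, and the singletons of all letters and of all nonempty prefixes of codewords. By (2) the family remains closed. By Lemma 5 each new member is defined by one context.

Next add $X$. The two stated contexts define it because $L_I\cap\Omega^+=L_0$, and the family remains closed by (4).

Finally add $L_I$, which is defined by $(\lambda,\lambda)$. From (5) we get
$$
\begin{aligned}
L_0&=X\cup X\{b\}\cup\{b\}\cup(L_0\cap H_1),\\
W\S\Delta^+&=X(\S\Delta^+)\cup X(b\S\Delta^+)\cup\{b\}(\S\Delta^+)\cup(W\cap H_1)(\S\Delta^+).
\end{aligned}
$$
The remaining terms of (6) are products of two members. After expanding the terms $X$ and $L_0\cap H_1$ by their own equations, we see that the family is closed. All these steps are effective.

If there is $s\in\Delta^+\setminus I$, the single context $(\lambda,\S s)$ defines $W$. We can then use $W$ as a member in place of $X$, since
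$$W=\{a,b\}\cup W\{a\}\cup W\{b\}\cup(W\cap H_1),\qquad L_0=W\cup(L_0\cap H_1),$$
and $W\S\Delta^+$ becomes a product of two members. Lemma 1 gives an exact CBFG. □

### 5.4 The Lower Bound

We begin by listing the features available to any grammar for $L_I$.

**Lemma 9.** *If $lyr\in L_I$ for some $y\in A^+$, then at least one of the following holds:*

1. *$l,r\in A^*$;*
2. *$(l,r)$ accepts every word of $H_1$;*
3. *$(l,r)$ accepts only one word of $A^+$;*
4. *$r$ ends in $\S s$ for some $s\in\Delta^+\setminus I$.*

*Proof.* The part of (6) containing $lyr$ is the same for all accepted $y\in A^+$. We consider the parts in turn.

For $L_0$, either $lr$ contains an $e$, and case 2 holds because $H_2\subseteq L_0$, or $lyr\in A^+$ and case 1 holds.

For the bracketed part, $y$ occurs before the unique $\S$, so $r$ ends in $\S s$ with $s\in\Delta^+$. Case 2 holds if $s\in I$, and case 4 otherwise.

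For $N\#_N$, case 2 holds if $N$ is transparent. Any other $N$ is a singleton, uses no letter of $A$, or equals $b\S\Delta^+$, so case 3 holds.

For $P\triangleright$, Lemma 5 gives case 3. □

The lower bound does not depend on productions being binary. A *wide* CBFG may also have productions $x\to\alpha_1\,\&\cdots\&\,\alpha_k$, where $k\ge1$ and each $\alpha_j$ is a sequence of at least two feature sets. As in conjunctive grammars [4], such a production assigns $x$ to $w$ if, for every $j$, the string $w$ can be cut into nonempty parts that are assigned the respective sets of $\alpha_j$. Different $j$ may use different cuts.

**Lemma 10.** *Every exact wide CBFG for $L_I$ has a feature whose right side ends in $\S s$ for some $s\in\Delta^+\setminus I$.*

*Proof.* Suppose that $G$ is exact and has no such feature. Let $S$ be the set of its features in $A^*\times A^*$. It contains $(\lambda,\lambda)$, and each of its members accepts all of $A^+$. Since $G$ has finitely many features, Lemma 9 gives a number $n_0$ such that any feature outside $S$ that accepts a word of $A^+$ of length at least $n_0$ accepts all of $H_1$.

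Let $m$ be the greatest length of a left side in $S$, and put
$$R=\{r' : (l',r')\in S,\ |l'|=m\}.$$
Choose $r\in R$ and a long word $y$ by Lemma 6, and choose $l$ with $(l,r)\in S$ and $|l|=m$.

By exactness some production assigns $(l,r)$ to $y$, using $k$ cuts of $y$. The total number of parts in these cuts is bounded in terms of $G$, so the parts shorter than $n_0$ cover a bounded number of positions. If $y$ is long enough, some position therefore lies in a part of length at least $n_0$ in every cut.

Write $y=y'y''$, where $y'$ ends at that position. In cut $j$ the part containing it has the form $p_jq_j$, where $p_j$ is a suffix of $y'$ and $q_j$ is a prefix of $y''$. Put
$$R'=\bigcup_{j\,:\,p_j=y'}q_jR,\qquad d=d(m+|y'|,\,R').$$

We claim that every feature accepting $p_jq_j$ accepts $p_j\,d\,q_j$. For features outside $S$, this follows from the choice of $n_0$. For $(l',r')\in S$, we have $|l'p_j|<m+|y'|$ unless $|l'|=m$ and $p_j=y'$. In that remaining case the lengths are equal and $q_jr'\in R'$. So (3) proves the claim.

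By exactness, $p_j\,d\,q_j$ is assigned every feature assigned to $p_jq_j$. The same production thus assigns $(l,r)$ to $y'\,d\,y''$. Using exactness once more, we get $ly'\,d\,y''r\in L_I$, and this sentence lies in $L_0$.

Since $|ly'|=m+|y'|$, equation (3) gives $y''r\in R'M$. So $y''r\in q_jRM$ for some $j$ with $p_j=y'$. Cut $j$ has at least two parts, and hence $y''=q_jz$ for a nonempty suffix $z$ of $y$. Cancelling $q_j$ yields $zr\in RM$, contrary to Lemma 6. □

**Theorem 3.** *There is a context free language $L$ such that:*

1. *$L$ has the FCP, with a fiducial set of one context for each string;*
2. *$L$ has a CNF grammar in which the language of one nonterminal is defined by two contexts, and that of every other nonterminal by one;*
3. *$L$ is generated by a CBFG whose productions are all valid and whose features are all exact except one;*
4. *$L$ has no exact CBFG, even a wide one.*

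*Proof.* Take $L=L_I$ with $I=\Delta^+$. Lemma 5 gives the first claim. Lemmas 1 and 8 give the second. They also give a CBFG with valid productions in which every feature other than $(a,\lambda)$ is exact. Lemma 10 gives the fourth claim, so this last feature is indeed inexact. □

The second and third claims cannot be improved. By Lemma 1, one context fewer in the second would already give an exact CBFG.

**Theorem 4.** *Consider CNF grammars for languages with the FCP, supplied with defining contexts: two for one nonterminal and one for each of the others. No algorithm decides, for all such inputs, whether the language has an exact CBFG. Among the inputs for which it does, no computable function of the input size bounds the least total length of the features of an exact CBFG.*

*Proof.* By Lemmas 1, 5 and 8, a grammar for $I$ effectively yields such an input for $L_I$. By Lemmas 8 and 10, $L_I$ has an exact CBFG if and only if $I\neq\Delta^+$. It is undecidable whether a context free grammar generates $\Delta^+$ [5].

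By Lemma 10, a computable bound on the length of the features would bound the length of a shortest word in $\Delta^+\setminus I$, whenever there is one. Testing all words up to that bound would then decide whether $I=\Delta^+$. □

## 6 Discussion

Clark, Eyraud and Habrard conjectured that exactness restricts the power of their formalism [1]. Their later example [2] is the closest predecessor of Theorem 3, and we took from it the idea of a string that imitates another on finitely many contexts. That example relies on a string with no finite fiducial set. In ours, every string and every nonterminal is defined by at most two contexts. The obstruction comes from the additional strings that those contexts accept.

Yoshinaka [3] proved that the grammars targeted in [2], and all exact CBFGs, have the $k$-finite context property for some $k$. This is a condition on nonterminals, unlike the FCP used here. The grammar in Theorem 3 satisfies it with $k=2$, in the strong form due to Clark [6]. We can now place the exact CBFG languages between the two known classes. They include all context free languages with the FKP and the FCP, and they form a proper subclass of the languages of Yoshinaka's conjunctive grammars, taken over all $k$.

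Kanazawa and Yoshinaka separated strong, weak and very weak versions of the condition on nonterminals [7], and introduced richer ways of defining nonterminals by queries [8, 9]. Those results concern context free grammars, whereas Lemma 10 must also rule out conjunction. The passage from undecidability to the absence of a computable size bound in Theorem 4 is standard; see Hartmanis [10].

**Generalising productions.** The closing paragraph of [1] suggests deleting features from the right hand sides of productions, so as to dispense with the FKP. Proposition 1 shows that no method ending with valid productions can cover all context free languages with the FCP. Theorem 3 shows that even where valid productions exist, the language may have no exact grammar. A kernel therefore does more than make the learner converge: it allows long contexts to be shortened, so that a finite feature set can account for all the strings it accepts.

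Several questions remain. The polynomial in Theorem 1 has a large degree, and we do not know the best one. Theorem 2 bounds the update time but not the number of examples. Theorem 4 concerns the length of the features and says nothing about their number. Finally, our example makes free use of nondeterminism, and we do not know whether the separation in Theorem 3 occurs among deterministic context free languages.
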